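# Safety by Tomography: Minimax Regret for Realized-Cost Constraints under Unknown Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In safety-critical uses of contextual bandits, the realized cost of every decision must stay below a threshold with a prescribed probability. Existing work meets this requirement with a conservative sub-Gaussian margin, for noise that is a single random variable scaled by the dose. We study the exact constraint when the cost noise is an action-dependent combination of $k$ sources with an unknown joint law. For arbitrary sub-Gaussian laws, adversarial contexts and $d$-dimensional linear means, we give an algorithm that is safe in every round and has regret $\tilde O(d\sqrt T+T^{1-1/k})$. No density or margin condition is needed. For log-concave laws, a deterministic algorithm achieves $\tilde O(d\sqrt T+T^{(k+1)/(k+4)})$. We prove that both rates are optimal in $T$, up to logarithms, for every fixed $k$. In both classes, square-root regret is therefore possible exactly when there are at most two noise sources.

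## 1 Introduction

Bandit algorithms are used to choose treatments, prices and control inputs while their effects are still being learned. Many of these decisions produce a cost, such as toxicity, along with a reward. The literature on stage-wise constraints bounds the *expected* cost in every round, and obtains $\sqrt T$ regret for linear models [2, 3].

An expected cost says little about the outcome for an individual patient. Dragazis and Pacchiano [1] therefore require the *realized* cost to satisfy $\mathbb P(C_t>\tau)\le\delta$. Their noise is one scalar variable multiplied by the dose. They enforce a sufficient condition given by a sub-Gaussian tail bound, and prove $\tilde O(d\sqrt T)$ regret against the best dose obeying that condition.

Two issues remain. First, the sufficient condition is conservative. For standard Gaussian noise and $\delta=0.05$, its margin is $2.45$ where $1.64$ suffices, so the loss against the best truly safe dose can be linear in $T$. Second, variability often has several sources whose weights depend on the patient and the treatment. The variance is then a quadratic form $\phi^\top\Sigma\phi$ in the features. This model is mentioned in [1], where more general heteroscedasticity is left open. The tail of the cost now changes shape with the treatment, and it has to be learned safely.

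<p align="center"><i>What is the optimal regret under the exact realized-cost constraint<br>when the heteroscedastic noise law is unknown?</i></p>

We answer this question for noise of the form $\langle u,\xi\rangle$, where the loading $u$ is known and $\xi\in\mathbb R^k$ has an unknown law. Each round reveals one projection of one sample, as in tomography. Estimation of the law of $\xi$ from such data is the subject of random-coefficient regression [7, 8]. Ezer, Peled-Cohen and Mansour [6] study bandits with this kind of noise, without constraints.

General-purpose results do not determine our rates. Those of [3, 5] apply to a violation probability once a function class and its complexity are supplied. Dey, Bhore and Ghosh [4] learn arm-dependent noise laws for a risk-sensitive objective, assuming densities bounded above and below and imposing no safety constraint. In our problem the violation probability may be discontinuous. Even when it is Lipschitz, ordinary discretization of the loadings gives only $T^{k/(k+1)}$.

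Our contributions are the following.

- **Arbitrary laws.** We prove regret $\tilde O(d\sqrt T+T^{1-1/k})$ against the best safe randomized policy (Theorem 1). The main idea is that a heavy-tailed random reduction of the dose absorbs the errors of a multiscale estimator, even in the presence of atoms.
- **Log-concave laws.** We prove regret $\tilde O(d\sqrt T+T^{(k+1)/(k+4)})$ against the best safe action, without randomizing (Theorem 2). The main step is an integral inequality for the curvature of log-concave marginals at their quantiles (Proposition 1).
- **Lower bounds.** Both rates are optimal in $T$ (Theorem 3). The lower bounds hold with one-dimensional doses, known means and i.i.d. contexts.

The resulting minimax exponents of $T$ are as follows.

| Noise class | $k\le2$ | $k=3$ | $k=4$ | any $k\ge2$ |
|---|---|---|---|---|
| Arbitrary | $1/2$ | $2/3$ | $3/4$ | $1-1/k$ |
| Log-concave | $1/2$ | $4/7$ | $5/8$ | $1-3/(k+4)$ |

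Several ingredients are borrowed. Optimism combined with a retreat toward a safe action comes from [3]. Telescoping over scales is the idea behind multilevel Monte Carlo [9]. Storing only uncertain samples follows [10, 11]. Kernels with one-sided bias are standard in shape-constrained inference [12]. Our lower bound uses a hidden-direction family as in [13].

## 2 Model and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\mathbb S^{k-1}$ for the unit sphere. The horizon is $T\ge2$, the risk level is $\delta\in(0,1/2]$, and the confidence level is $\delta'\in(0,1/4]$. Set
$$L=\lceil3\log_2(T/(\delta\delta'))\rceil,\qquad \mathcal D=\{1,\tfrac12,\tfrac14,\dots\}\cap[1/T,1],\qquad \mathcal Y=T^{-1}\mathbb Z\cap[-2L,2L].$$
Positive constants $c,C$ depend only on $k,\tau,\delta$ and the constants $B,\kappa$ below. We write $X\lesssim Y$ for $X\le CL^CY$.

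In round $t$, the learner sees a finite set $\mathcal A_t$ of *treatments* $a=(x,u)$, with $x\in\mathbb R^d$ and $u\in\mathbb S^{k-1}$. An adaptive adversary may choose this set, and no bound depends on its size. The learner selects $a_t=(X_t,U_t)\in\mathcal A_t$ and a *dose* $z_t\in[0,1]$. It then observes
$$R_t=z_t\big(\langle X_t,\theta^*\rangle+\eta_t\big),\qquad C_t=z_t\big(\langle X_t,\mu^*\rangle+\langle U_t,\xi_t\rangle\big).$$
The cost variance is $\phi^\top\mathrm{Cov}(\xi)\phi$ with $\phi=z_tU_t$. The linear model of [1] with i.i.d. cost noise is the case $k=1$, $|\mathcal A_t|=1$, where $z_t$ is the value of their dose-response curve. We call a round *informative* if $z_t>0$.

### 2.1 Assumptions

**Assumption 2.1 (Noise).** Given the past and the action of round $t$, the vector $\xi_t$ has a fixed unknown law $P$, and $\mathbb Ee^{\lambda\eta_t}\le e^{\lambda^2}$ for all $\lambda$. The law $P$ satisfies $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2}$ for all $v$.

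**Assumption 2.2 (Boundedness).** All treatments have $\|x\|\le1$. Also $\|\theta^*\|,\|\mu^*\|\le B$ for a known $B\ge1$, and $\tau>0$.

The next assumption is used only where stated.

**Assumption 2.3 (Log-concavity).** $P$ has a log-concave density $p$, and $\mathrm{Cov}(\xi)\succeq\kappa I$ for a known $\kappa\in(0,1]$.

### 2.2 Constraint Formulation

Let $r(a)=\langle x,\theta^*\rangle$ and $S(u,y)=P(\langle u,\xi\rangle>y)$. The probability that the action $(a,z)$ has cost above $\tau$ is
$$V(a,z)=S\big(u,\tau/z-\langle x,\mu^*\rangle\big),\qquad V(a,0)=0.$$
Let $\pi_t$ be the learner's distribution over actions in round $t$. An algorithm is *safe* if, with probability at least $1-\delta'$,
$$\mathbb E_{\pi_t}V(a,z)\le\delta\qquad\text{for all }t\le T.$$
This is the requirement $\mathbb P(C_t>\tau)\le\delta$, conditional on the past and the current context. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\sup_{\pi:\ \mathbb E_\pi V\le\delta}\mathbb E_\pi[z\,r(a)]-\mathbb E_{\pi_t}[z\,r(a)]\Big),$$
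where $\pi$ ranges over distributions on $\mathcal A_t\times[0,1]$. We write $\mathcal R^{\det}(T)\le\mathcal R(T)$ when the supremum is restricted to single actions.

For arbitrary laws, the constraint must average over the learner's randomization. To see this, take $\tau=1/2$, $r=1$, and cost $z$ times a Bernoulli variable. The Bernoulli parameters $\delta$ and $\delta+T^{-2}$ cannot be distinguished in $T$ rounds, yet their largest safe doses are $1$ and $1/2$. Requiring every individual action to be safe would thus force linear regret.

## 3 Proposed Algorithm

Let $\hat\theta_t,\hat\mu_t$ be the ridge estimates computed from $R_s/z_s$ and $C_s/z_s$ over informative rounds $s<t$, with Gram matrix $\Sigma_t=I+\sum X_sX_s^\top$. Put
$$w_t(x)=\beta\|x\|_{\Sigma_t^{-1}},\qquad\beta=B+2\sqrt{d\log(4(1+T)/\delta')}.$$
By Theorem 2 of [14], with probability at least $1-\delta'/2$,
$$|\langle x,\hat\theta_t-\theta^*\rangle|\le w_t(x),\qquad|\langle x,\hat\mu_t-\mu^*\rangle|\le w_t(x)\qquad\text{for all }t,x.\tag{1}$$

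Section 3.2 constructs estimates $\hat r_t(a)$ and $\hat V_t(a,z)$, and a *radius* $b_t(a,z)$. The radius is $0$ at $z=0$ and is the same for all $z>0$.

Let $J$ be an independent Pareto variable, with $\mathbb P(J>s)=1/s$ for $s\ge1$. The *dithered dose* $z^\downarrow\le z$ is defined by $0^\downarrow=0$ and
$$\tau/z^\downarrow=\tau/z+b_t(a,z)(1+J).\tag{2}$$
Finally, let $\Lambda'=1+\frac{2B}\tau(1+\log(1+\tau T))$.

> **Algorithm 1: Dithered Tomographic UCB.** In each round $t$:
> 1. Find a distribution $\tilde\pi_t$ that maximizes $\mathbb E_\pi[z\hat r_t+\Lambda'b_t]$ to within $1/T$, subject to $\mathbb E_\pi[\hat V_t-b_t]\le\delta$.
> 2. Set $\bar b_t=\mathbb E_{\tilde\pi_t}b_t$ and $\lambda_t=\delta/(\delta+2\bar b_t)$.
> 3. With probability $\lambda_t$, draw $(a,z)\sim\tilde\pi_t$ and play $(a,z^\downarrow)$. Otherwise play dose zero.
> 4. Update the estimates.

### 3.1 Multiscale Regression

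A *profile* $G$ is a smooth substitute for $\mathbf 1\{s>0\}$. Write $G_h(s)=G(s/h)$, and define
$$\Delta_1=G_1,\qquad\Delta_h=G_h-G_{2h}\quad(h\in\mathcal D,\ h<1).$$
Then $G_h=\sum_{h'\ge h}\Delta_{h'}$.

If the marginals of $\xi$ have bounded densities, then $\Delta_h(\langle u,\xi\rangle-y)$ has variance about $h$, and its mean is smooth in $u$ at scale $h$. Learning that mean on the whole sphere to accuracy $\epsilon$ should therefore take about $h^{1-k}\cdot h/\epsilon^2$ samples. The factor $h$ is the gain over ordinary discretization.

Fix a sufficiently large absolute constant $A$. We call a function $\Delta$ *$h$-regular with envelope* $H:\mathbb R\to[0,2]$ if
$$|\Delta^{(j)}(s+e)|\le A\,j!\,(AL/h)^jH(s)\qquad\text{for }s\in\mathbb R,\ |e|\le h/2,\ 0\le j\le L+1.\tag{3}$$
For each of the three profiles in this paper, $\Delta_h$ is $h$-regular with an envelope $H_h$ given in the appendix.

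For each $h\in\mathcal D$, partition $\mathbb R^k$ into cubes of side $r_h=h/(8kAL^2)$. There are $\lesssim h^{1-k}$ cubes that meet the sphere. In a cube with center $u_0$, let $\phi(u)$ list the $D\le(L+1)^k$ monomials of degree at most $L$ in $(u-u_0)/r_h$, divided by $\sqrt D$. Thus $\|\phi(u)\|\le1$.

For every pair $(\epsilon,h)\in\mathcal D^2$ with $4\epsilon\le h$, each cube keeps its own list of rounds and the matrix
$$M=h^{-1}I+\sum_{s\text{ stored}}\phi(U_s)\phi(U_s)^\top.$$
A direction $u$ is *resolved at $(\epsilon,h)$* if $\|\phi(u)\|^2_{M^{-1}}\le\epsilon^2/h$ in its cube. An informative round $t$ is stored in the cube of $U_t$ exactly when $w_t(X_t)\le\epsilon$ and $U_t$ is not resolved.

With residuals $\hat Z_s=C_s/z_s-\langle X_s,\hat\mu_s\rangle$, define for $y\in\mathcal Y$
$$\hat D_{\epsilon,h}(u,y)=\phi(u)^\top M^{-1}\sum_{s\text{ stored}}\phi(U_s)\Delta_h(\hat Z_s-y),\qquad\hat S_{\epsilon,h}=\sum_{h'\ge h}\hat D_{\epsilon,h'}.$$

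### 3.2 Construction of the Estimated Violation Probability

Algorithm 1 uses the profile $G(s)=1/(1+e^{L-s})$. Let $\Lambda$ be the factor in Lemma 1 below. For $\epsilon\in\mathcal D$ with $20L^2\Lambda\epsilon\le1$, let $h_\epsilon$ be the power of two in $[4\Lambda\epsilon,8\Lambda\epsilon)$. A treatment is *$\epsilon$-certified* if $w_t(x)\le\epsilon$ and $u$ is resolved at $(\epsilon,h)$ for all $h\ge h_\epsilon$.

For a certified treatment, take the smallest such $\epsilon$. For $|y|\le2L$, let $\hat S(u,y)=\hat S_{\epsilon,h_\epsilon}(u,y')$, where $y'$ is $y$ rounded up to $\mathcal Y$. Put $\hat S=1$ for $y<-2L$ and $\hat S=0$ for $y>2L$. For $z>0$, set
$$\hat r_t(a)=\langle x,\hat\theta_t\rangle,\qquad\hat V_t(a,z)=\hat S\big(u,\tau/z-\langle x,\hat\mu_t\rangle\big),\qquad b_t(a,z)=20L^2\Lambda\epsilon.$$
For an uncertified treatment and $z>0$, set $\hat r_t=\hat V_t=0$ and $b_t=B$. In all cases $\hat V_t(a,0)=0$.

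## 4 The "Good Event"

**Lemma 1.** Each list at $(\epsilon,h)$ stores $\lesssim h/\epsilon^2$ rounds. The number of informative rounds with $w_t(X_t)>\epsilon$ is $\lesssim d^2/\epsilon^2$.

Moreover, there is a known factor $\Lambda$, with $1\le\Lambda\lesssim1$, such that the following event $\mathcal E$ has probability at least $1-3\delta'/4$. The bounds (1) hold, and in every round, for every $y\in\mathcal Y$ and every unit vector $u$ resolved at $(\epsilon,h)$,
$$\big|\hat D_{\epsilon,h}(u,y)-\mathbb E\Delta_h(\langle u,\xi\rangle-y)\big|\le\Lambda\epsilon\Big(1+\frac{\mathbb EH_h(\langle u,\xi\rangle-y)}h\Big).\tag{4}$$

All proofs are in the appendix.

## 5 Regret Analysis – Arbitrary Noise

The ratio in (4) is essentially the average density of $\langle u,\xi\rangle$ just to the right of $y$. Near an atom it can be of order $1/h$, so $\hat V_t$ need not be close to $V$.

The mass that makes estimation hard also makes a small dose reduction effective. Shifting the threshold by about $h$, with probability about $\epsilon/h$, removes as much risk as the error at scale $h$. It costs about $\epsilon$ in reward. The Pareto variable does this at all scales at once.

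**Lemma 2 (Dithering).** On $\mathcal E$, every action satisfies, with $b=b_t(a,z)$,
$$\mathbb E_JV(a,z^\downarrow)\le\hat V_t(a,z)+b,\qquad\mathbb E_J\hat V_t(a,z^\downarrow)\le V(a,z)+b,\tag{5}$$
$$|\mathbb E_Jz^\downarrow r(a)-z\hat r_t(a)|\le\Lambda'b,\qquad|\mathbb E_Jz^\downarrow\hat r_t(a)-zr(a)|\le\Lambda'b.\tag{6}$$

The first inequality in (5) gives safety, and the second gives optimism.

**Theorem 1.** Under Assumptions 2.1 and 2.2, with probability at least $1-\delta'$, Algorithm 1 satisfies $\mathbb E_{\pi_t}V\le\delta$ in every round, and
$$\mathcal R(T)\lesssim d\sqrt T+T^{1-1/k}.$$

## 6 Log-concave Noise

We now add Assumption 2.3. Let $f_u$ be the density of $\langle u,\xi\rangle$, and define the quantile $q(u)$ by $S(u,q(u))=\delta$. An action has $V(a,z)\le\delta$ exactly when
$$z\le\zeta\big(\langle x,\mu^*\rangle+q(u)\big),\qquad\zeta(y)=\tau/\max(\tau,y).$$
Let $\mathcal U=\{1/3\le\|u\|\le3\}$. We regard $f_u''$ as a signed measure.

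**Lemma 3.** There are constants $c_0\le1\le C_0$ such that, for all $u\in\mathcal U$, $f_u\le C_0$ everywhere. On $I_u=[q(u)-c_0,q(u)+c_0]$ we have $f_u\ge c_0$, $f_u''\le C_0\,dy$ and $|f_u''|(I_u)\le C_0$.

On $I_u$, the measure $\nu_u=3C_0\,dy-f_u''$ therefore dominates $dy+|f_u''|$. For $h\le c_0$, define the *local curvature*
$$\rho_h(u)=h^{-1}\nu_u\big([q(u)-h,q(u)+h]\big)\in[2,C/h].$$

The one-sided bound on $f_u''$ lets us bracket $S$ to third order. Let $\chi$ be the smooth step from $0$ to $1$ whose derivative is proportional to $e^{-1/(s(1-s))}$ on $(0,1)$ and vanishes elsewhere. We use the profiles
$$G^+(s)=\tfrac12\big(s^2\chi(s)\big)'',\qquad G^-(s)=\tfrac12\big(s^2\chi(s+1)\big)''.$$
Write $S_h^\pm(u,y)=\mathbb EG_h^\pm(\langle u,\xi\rangle-y)$, and let $\hat S^\pm_{\epsilon,h}$ be the corresponding estimates.

**Lemma 4.** There is a constant $h_0>0$ such that, for $h\le h_0$ and $\|u\|=1$:

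1. If $S_h^+(u,y)\le\delta-C_0h^3$, then $y\ge q(u)$. If $S_h^-(u,y)\ge\delta+C_0h^3$, then $y\le q(u)$.
2. If $|y-q(u)|\le h$, then $|S_h^\pm(u,y)-S(u,y)|\le h^3\rho_{2h}(u)$.

Let $\Lambda_1=7C_0L\Lambda$. Call $(\epsilon,h)$ *available* at $u$ if $4\epsilon\le h\le h_0$ and $u$ is resolved at $(\epsilon,h')$ for all $h'\ge h$. Consider the tests
$$\hat S^+_{\epsilon,h}(u,y)\le\delta-\Lambda_1\epsilon-C_0h^3,\qquad\hat S^-_{\epsilon,h}(u,y)\ge\delta+\Lambda_1\epsilon+C_0h^3.\tag{7}$$
Let $\overline q_t(u)$ be the least $y\in\mathcal Y$ that passes the first test for some available pair, or $2L$ if there is none. Let $\underline q_t(u)$ be the greatest $y\in\mathcal Y$ that passes the second for some available pair, or $-2L$ if there is none.

> **Algorithm 2: Log-concave Tomographic UCB.** In each round $t$:
> 1. Set $\overline r(a)=\langle x,\hat\theta_t\rangle+w_t(x)$.
> 2. Set $\overline Q(a)=\langle x,\hat\mu_t\rangle+w_t(x)+\overline q_t(u)$ and $\underline Q(a)=\langle x,\hat\mu_t\rangle-w_t(x)+\underline q_t(u)$.
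> 3. Choose $a_t$ maximizing $\overline r(a)\,\zeta(\underline Q(a))$.
> 4. Play dose $\zeta(\overline Q(a_t))$ if $\overline r(a_t)>0$, and dose zero otherwise. Update the estimates.

Log-concave marginals can have kinks, where $\rho_h$ is of order $1/h$. The algorithm needs finer scales in those directions, and an adversary may present them repeatedly. The next result shows that there are few such directions.

**Proposition 1 (Curvature at the quantile).** For $k\ge3$ and $h\le c$,
$$\int_{\mathbb S^{k-1}}\rho_h(u)^{(k-2)/3}\,du\le C\log^C(1/h).$$

**Theorem 2.** Under Assumptions 2.1–2.3, with probability at least $1-\delta'$, Algorithm 2 satisfies $V(a_t,z_t)\le\delta$ in every round, and
$$\mathcal R^{\det}(T)\lesssim d\sqrt T+T^{(k+1)/(k+4)}.$$

## 7 Lower Bounds

Let $y_0$ be the upper $\delta$-quantile of $N(0,1)$, and suppose $B\ge|\tau-y_0|$. Consider the instance
$$d=1,\quad\theta^*=1,\quad\mu^*=\tau-y_0,\quad\eta_t=0,\quad P=N(0,I_k),\quad\mathcal A_t=\{(1,U_t)\},$$
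with $U_t$ i.i.d. uniform on the sphere. The full dose is safe here, so $\mathcal R(T)=\mathcal R^{\det}(T)$.

**Theorem 3.** On this instance, the following bounds hold even if $\theta^*$ and $\mu^*$ are known.

1. Any algorithm that is safe for all context sequences and all laws satisfying Assumption 2.1 has $\mathbb E\mathcal R(T)\ge c\,(\sqrt T+T^{1-1/k})$.
2. Any algorithm that is safe for all context sequences and all laws satisfying Assumptions 2.1 and 2.3 has $\mathbb E\mathcal R(T)\ge c\,(\sqrt T+T^{(k+1)/(k+4)})$.

With $\delta'=1/(2T)$, Theorems 1 and 2 give matching bounds in expectation, up to logarithms. Every law in the proof of Theorem 3 has identity covariance, so knowing the variance of every action does not improve the rates.

## 8 Conclusions

We determined the minimax exponent of regret under the exact realized-cost constraint, for every number of noise sources, in both the distribution-free and the log-concave classes. With one or two sources, the rate in $T$ is the same as under an expected-cost constraint. With three or more, realized-cost safety is polynomially harder.

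Our bounds treat $k,\tau,\delta$ as fixed, and the power of the logarithm grows with $k$. The optimal dependence on these parameters remains open. We also use a fixed noise law, whereas the conservative rule of [1] permits martingale noise. Slowly changing laws are a natural intermediate case.

# Appendix

## A Good Event

### A.1 Polynomial Approximation

Let $\Delta$ be $h$-regular with envelope $H$. Fix $y$ and a cube of side $r_h$ with center $u_0$. The event $\mathcal B=\{\|\xi\|_\infty\le2L\}$ fails with probability at most $2ke^{-L^2}$. On $\mathcal B$, any $u,u'$ in the cube satisfy
$$|\langle u-u',\xi\rangle|\le r_h\|\xi\|_1\le h/(4AL).$$

On $\mathcal B$, expand $u'\mapsto\Delta(\langle u',\xi\rangle-y)$ to order $L$ at $u_0$. By (3), the remainder is at most $2A4^{-L}$. The term of order $j$ is a polynomial in $(u'-u_0)/r_h$. Its coefficients have absolute sum at most $A4^{-j}H(\langle u,\xi\rangle-y)$, for every $u$ in the cube.

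Integrating over $\mathcal B$ gives a vector $\gamma$ such that, for all $u$ in the cube,
$$\big|\mathbb E\Delta(\langle u,\xi\rangle-y)-\langle\gamma,\phi(u)\rangle\big|\le C2^{-L},\qquad\|\gamma\|\le2A\sqrt D\,\mathbb EH(\langle u,\xi\rangle-y).\tag{8}$$

### A.2 Proof of Lemma 1

Each stored round multiplies $\det M$ by at least $1+\epsilon^2/h$, and the total growth is at most $(1+T)^D$. So a list has length $n\le2Dh\epsilon^{-2}\log(1+T)$. The same argument for $\Sigma_t$ shows that at most $2\beta^2d\epsilon^{-2}\log(1+T)$ informative rounds have $w_t(X_t)>\epsilon$.

We use the following consequence of Theorem 1 of [15].

> Let $\phi_s\in\mathbb R^D$ be predictable with $\|\phi_s\|\le1$. Let $\varepsilon_s\in[-1,1]$ be martingale differences with conditional variances $\sigma_s^2$, and put $W_t=I+\sum_{s<t}\sigma_s^2\phi_s\phi_s^\top$. With probability at least $1-\delta''$, for all $t\le T$,
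> $$\Big\|\sum_{s<t}\varepsilon_s\phi_s\Big\|_{W_t^{-1}}\le\tfrac12+D\log(4(1+T))+2\log(1/\delta'').$$

For a given list, profile and $y\in\mathcal Y$, let $Y_s=\Delta_h(\hat Z_s-y)$. Let $\mathbb E_s$ denote expectation given the past and the action of round $s$. Apply the inequality with $\varepsilon_s=(Y_s-\mathbb E_sY_s)/(4A)$, and with $\phi_s=\phi(U_s)$ on stored rounds and $\phi_s=0$ otherwise. The storage decision does not depend on $\xi_s$, so $\phi_s$ is predictable.

There are at most $(TL)^C$ such choices. With probability at least $1-\delta'/4$, all the resulting norms are therefore $\lesssim1$. Assume this and (1).

Fix $u$ in the cube and put $v=\mathbb EH_h(\langle u,\xi\rangle-y)$. On a stored round, $|\hat Z_s-\langle U_s,\xi_s\rangle|\le\epsilon\le h/4$. Hence $|\hat Z_s-\langle u,\xi_s\rangle|\le h/2$ on $\mathcal B$. Using (3) with $j=0,1$, together with (8) and $2^{-L}\le\epsilon\le h$, we get
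$$\mathbb E_sY_s^2\lesssim v+h,\qquad|m_s|\lesssim\epsilon(1+v/h),\quad\text{where }m_s=\mathbb E_sY_s-\langle\gamma,\phi_s\rangle.$$

The first bound shows that $W_t$ is dominated by $(v+h)M$, up to a factor $\lesssim1$. Thus $\|\sum\varepsilon_s\phi_s\|_{M^{-1}}\lesssim\sqrt{v+h}$. Since $M\succeq\sum\phi_s\phi_s^\top$, we also have $\|\sum m_s\phi_s\|_{M^{-1}}\le\sqrt n\max|m_s|$, the maximum being over stored rounds. Now
$$\hat D_{\epsilon,h}(u,y)-\langle\gamma,\phi(u)\rangle=\phi(u)^\top M^{-1}\Big(4A\sum\varepsilon_s\phi_s+\sum m_s\phi_s-\gamma/h\Big).$$
If $u$ is resolved, the absolute value of this expression is
$$\lesssim\frac\epsilon{\sqrt h}\Big(\sqrt{v+h}+\sqrt h\,(1+v/h)+\frac v{\sqrt h}\Big)\lesssim\epsilon(1+v/h).$$
Together with (8), this proves (4). ∎

## B Regret Analysis – Arbitrary Noise

### B.1 The Logistic Envelope

For complex $|e|\le1$ and real $s$,
$$\mathrm{Re}(1+e^{-s-e})\ge1+e^{-s-1}\cos1\ge(1+e^{-s})/6.$$
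Hence $|G(s+e)|\le6G(s)$, and by symmetry $|1-G(s+e)|\le6(1-G(s))$.

For $h<1$, consider separately $s\le0$, $0<s\le4Lh$ and $s>4Lh$. In each case $|\Delta_h(s+e)|\le12H_h(s)$ for complex $|e|\le h$, where
$$H_h(s)=G_h(s)\mathbf 1\{0<s\le4Lh\}+e^{-L}.$$
Cauchy's estimates on discs of radius $h/2$ give (3). For $h=1$, take $H_1=1$.

### B.2 Proof of Lemma 2

All claims are immediate for $z=0$, so let $z>0$. By (2), $0\le z-z^\downarrow\le\min(1,2bJ/\tau)$. Since $b\ge1/T$, the mean of this bound is at most $\frac{2b}\tau(1+\log(1+\tau T))$. With $|r|\le B$ and $|\hat r_t-r|\le b$, this gives (6).

For an uncertified treatment, (5) holds because $b\ge1$. For a certified treatment, we show that every real $y$ satisfies
$$\mathbb E_JS(u,y+bJ)\le\hat S(u,y)+b,\qquad\mathbb E_J\hat S(u,y+bJ)\le S(u,y)+b.\tag{9}$$
This suffices. Apply the first inequality at $y=\tau/z-\langle x,\hat\mu_t\rangle$ and the second at $y+b$. Then (5) follows from $|\langle x,\hat\mu_t-\mu^*\rangle|\le b$ and the monotonicity of $S$.

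For $h\in\mathcal D$ with $h_\epsilon\le h<1$, put $p_h=\Lambda\epsilon/h$ and $\ell_h=5Lh$. Then $\sum p_h\le1/2$ and $\sum p_h\ell_h\le b$. Define
$$\psi(s)=\sum_hp_h\mathbf 1\{0<s\le\ell_h\},$$
so that $\psi(s)\le\min(1/2,b/s)$ for $s>0$.

Let $|y|\le2L$, and write $s=\langle u,\xi\rangle-y$ and $s'=\langle u,\xi\rangle-y'\in[s-1/T,s]$. For $s'>0$ we have $G_h(s')\le G_{h_\epsilon}(s')$. Summing (4) over at most $L$ scales therefore gives
$$\big|\hat S(u,y)-\mathbb EG_{h_\epsilon}(s')\big|\le\mathbb E\big[G_{h_\epsilon}(s')\psi(s)\big]+2L\Lambda\epsilon.\tag{10}$$

*First inequality in (9).* If $s>b$, then $s'\ge2Lh_\epsilon$, so $G_{h_\epsilon}(s')\ge1-e^{-L}$. Since $G_{h_\epsilon}(s')(1-\psi(s))$ is always nonnegative, (10) yields
$$\hat S(u,y)\ge\mathbb E\big[(1-b/s)\mathbf 1\{s>b\}\big]-b=\mathbb P(bJ<s)-b.$$
The last probability equals $\mathbb E_JS(u,y+bJ)$. For $|y|>2L$, the inequality follows from the sub-Gaussian tail bound.

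*Second inequality in (9).* If $s\le0$, then $G_{h_\epsilon}(s')\le e^{-L}$. So (10) gives
$$\hat S(u,y)\le\mathbb E[\mathbf 1\{s>0\}+\psi(s)]+b,$$
and the tail bound extends this to all real $y$. Apply it at $y+bJ$, and average over $J$ with $\xi$ fixed. If $s\le0$, the integrand vanishes. If $s>0$, its average is
$$\mathbb P(bJ<s)+\sum_hp_h\,\mathbb P(s-\ell_h\le bJ<s).$$
The formula $\mathbb P(bJ\ge s)=b/\max(b,s)$ implies
$$\mathbb P(s-\ell\le bJ<s)\le(\ell/b)\,\mathbb P(bJ\ge s).$$
Since $\sum p_h\ell_h\le b$, the average is at most $1$. Integrating over $\xi$ proves (9). ∎

### B.3 A Summation Lemma

**Lemma 5.** Let $n\ge2$ and $0\le e_t\le C$. Let $\Lambda_*\lesssim1$ and $1\le1/\epsilon_0\lesssim1$. Suppose that, for every $\epsilon\in\mathcal D$ with $\epsilon\le\epsilon_0$, the number of rounds with $e_t>\Lambda_*\epsilon$ is $\lesssim d^2\epsilon^{-2}+\epsilon^{-n}$. Then $\sum_te_t\lesssim d\sqrt T+T^{1-1/n}$.

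*Proof.* Round $d/\sqrt T+T^{-1/n}$ up to a power of two, and call the result $\epsilon_*$. If $\epsilon_*>\epsilon_0$, the bound $CT$ suffices. Otherwise, grouping rounds by the size of $e_t$ gives
$$\sum_te_t\lesssim T\epsilon_*+\sum_{\epsilon_*\le\epsilon\le\epsilon_0}\epsilon\,(d^2\epsilon^{-2}+\epsilon^{-n})\lesssim T\epsilon_*.\qquad∎$$

### B.4 Proof of Theorem 1

Work on $\mathcal E$. The first inequality in (5) gives
$$\mathbb E_{\pi_t}V\le\lambda_t(\mathbb E_{\tilde\pi_t}\hat V_t+\bar b_t)\le\lambda_t(\delta+2\bar b_t)=\delta.$$

Let $\pi$ be any distribution with $\mathbb E_\pi V\le\delta$. Dithering does not change the radius of an action. By the second inequality in (5), the dithered version of $\pi$ is thus feasible in Step 1. By (6), its objective is at least $\mathbb E_\pi[zr]$. Therefore
$$\mathbb E_\pi[zr]\le\mathbb E_{\tilde\pi_t}[z\hat r_t]+\Lambda'\bar b_t+1/T.$$
Using (6) again, with $1-\lambda_t\le2\bar b_t/\delta$, we get
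$$\mathbb E_{\pi_t}[zr]\ge\mathbb E_{\tilde\pi_t}[z\hat r_t]-\Lambda'\bar b_t-2B\bar b_t/\delta.$$
Hence $\mathcal R(T)\lesssim1+\sum_t\bar b_t$.

The radius $e_t=b_t(a_t,z_t)\in[0,B]$ of the played action has conditional mean $\lambda_t\bar b_t$, and $\lambda_t\ge\delta/(\delta+2B)$. By Azuma's inequality, $\sum\bar b_t\lesssim\sqrt T+\sum e_t$ outside an event of probability $\delta'/4$.

If $e_t>20L^2\Lambda\epsilon$, the round is informative and $a_t$ is not $\epsilon$-certified. Then either $w_t(X_t)>\epsilon$, or the round is stored at some $(\epsilon,h)$ with $h\ge h_\epsilon$. By Lemma 1, the number of such rounds is
$$\lesssim\frac{d^2}{\epsilon^2}+\sum_{h\ge h_\epsilon}h^{1-k}\frac h{\epsilon^2}\lesssim\frac{d^2}{\epsilon^2}+\epsilon^{-\max(k,2)}.$$
Lemma 5 completes the proof. ∎

## C Log-concave Noise

We use the following standard bounds [16, 17]. A log-concave density on $\mathbb R^n$ with mean zero and identity covariance is at most $C_ne^{-c_n\|x\|}$ everywhere. It is at least $c_n$ on the ball of radius $c_n$ about the origin.

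The proofs of Lemma 3 and Proposition 1 use only that $p$ is log-concave and centered, with covariance between $\kappa I$ and $3I$.

### C.1 Proof of Lemma 3

The marginal $f_u$ is log-concave, and $f_u(y)\le Ce^{-c|y|}$. It has mass at least $\delta$ on each side of $q=q(u)$. For a small constant $c_1$, each of the intervals $[-C,q-2c_1]$ and $[q+2c_1,C]$ therefore has mass at least $\delta/2$. Each contains a point where $f_u\ge c$, so log-concavity gives $f_u\ge c$ between them.

Thus $\log f_u$ is concave and bounded on $[q-2c_1,q+2c_1]$. On $[q-c_1,q+c_1]$, its slope is bounded and its second derivative is a nonpositive measure of bounded mass. The identity $f''=f\,\big[((\log f)')^2+(\log f)''\big]$ gives the remaining claims. ∎

### C.2 Proof of Lemma 4

Almost everywhere, $G^\pm(s)-\mathbf 1\{s>0\}=(K^\pm)''(s)$, where
$$K^+(s)=-\tfrac12s^2(1-\chi(s))\mathbf 1\{s>0\}\le0,\qquad K^-(s)=\tfrac12s^2\chi(s+1)\mathbf 1\{s<0\}\ge0.$$
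Both functions have Lipschitz derivatives, vanish outside $[-1,1]$, and are bounded by $1/2$. For $|y-q(u)|\le c_0/2$ and $h\le c_0/2$, two integrations by parts give
$$S_h^\pm(u,y)-S(u,y)=h^2\int K^\pm\Big(\frac{s-y}h\Big)f_u''(ds).$$
Claim 2 follows from $|f_u''|\le\nu_u$.

The signs of $K^\pm$ and the bound $f_u''\le C_0\,dy$ give $S_h^+\ge S-C_0h^3$ and $S_h^-\le S+C_0h^3$. This proves Claim 1 for these $y$. For all other $y$, we have $|S-\delta|\ge c_0^2/2$ and $|S_h^\pm-S|\le Ch$. So Claim 1 also holds there once $h_0$ is small. ∎

### C.3 Proof of Proposition 1

Since $q(ru)=rq(u)$ and $f_{ru}(y)=f_u(y/r)/r$,
$$\rho_h(ru)\le C\rho_{2h}(u)\qquad\text{for }r\in[1/2,2]\text{ and }u,ru\in\mathcal U.\tag{11}$$
It therefore suffices to bound the integral over $\{1\le\|u\|\le2\}$.

Let $\omega(s)=\chi(s+2)-\chi(s-1)$. This function is nonnegative, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\Phi=\langle u,x\rangle-q(u)$ and
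$$\Xi(u)=-\frac1h\int\omega\Big(\frac{y-q(u)}h\Big)f_u''(dy)=-\frac1{h^3}\int\omega''(\Phi/h)\,p(x)\,dx.$$
Positivity of $\nu_u$ gives $2\le\rho_h\le C+\Xi$ on $\mathcal U$.

**Case 1: $3\le k\le5$.** The exponent $(k-2)/3$ is at most $1$. Let $\vartheta\ge0$ be a smooth function supported inside $\mathcal U$ and equal to $1$ on $\{1\le\|u\|\le2\}$. It is enough to prove
$$\int\vartheta(u)\,\Xi(u)\,du\le C\log(1/h).\tag{12}$$
We may assume that $p$ is a positive Schwartz function. Indeed, convolving with $N(0,I/n)$ preserves log-concavity, and the quantiles converge as $n\to\infty$. By the second formula for $\Xi$, inequality (12) passes to the limit.

For a function $g$, let $[g](u,y)$ be $\|u\|^{-1}$ times its integral over the hyperplane $\Pi_y=\{x:\langle u,x\rangle=y\}$. Then $[p]=f_u$, and
$$\partial_y[g]=\|u\|^{-2}[\langle u,\nabla g\rangle],\qquad\nabla_u[g]=-\partial_y[xg].\tag{13}$$
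Differentiating $S(u,q(u))=\delta$ gives Dupin's classical formula $\nabla q(u)=m(u)$, where $m(u)=[xp]/[p]$ is the centroid of $p$ on $\Pi_{q(u)}$.

*Step 1: the centroid is well inside the support.* For $y\in I_u$, the normalized restriction of $p$ to $\Pi_y$ is log-concave and at most $Ce^{-c\|x\|}$. Its mean is therefore bounded, and its covariance eigenvalues lie in $[c,C]$. Hence $p\ge c$ on a disc of radius $c$ in $\Pi_y$ about that mean.

Apply this at $y=q(u)$ and at $y=q(u)\pm c_0$. The convex set $\{p\ge c\}$ contains a disc about $m(u)$, and a point of bounded norm on each side of $\Pi_{q(u)}$ at distance at least $c_0/3$ from it. So it contains a full ball $B(m(u),r_0)$, for a constant $r_0\in(0,1]$. Since $\log p$ is concave and bounded on this ball, $\|\nabla p\|\le C$ on $B(m(u),r_0/2)$.

*Step 2: a gradient bound on sections.* If $|y-q(u)|\le r_0/6$, there is $x_0\in\Pi_y$ with $B(x_0,r_0/2)\subset B(m(u),r_0)$. Let $\Psi=-\log p$. For every unit vector $e$, convexity gives
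$$\langle\nabla\Psi(x),\,x_0+\tfrac{r_0}2e-x\rangle\le\Psi(x_0+\tfrac{r_0}2e)-\Psi(x)\le C.$$
Maximizing over $e$ and multiplying by $p$ yields
$$\tfrac{r_0}2\|\nabla p\|\le-\langle\nabla p,x-x_0\rangle+Cp.$$
On $\Pi_y$, the vector $x-x_0$ is tangent to the hyperplane. We can therefore multiply by $1+\|x\|^2$ and integrate by parts within $\Pi_y$. This gives
$$\big[(1+\|x\|^2)\|\nabla p\|\big](u,y)\le C.\tag{14}$$
By (13), (14) and $[p]\ge c_0$, both $\|m(u)\|$ and $\|\nabla m(u)\|$ are at most $C$. In particular, $q$ is $C$-Lipschitz on convex subsets of $\mathcal U$. Steps 1 and 2 hold for every $k\ge3$, and this Lipschitz bound also passes to the limit.

*Step 3: integration by parts in the direction.* Integrating by parts in $x$ gives
$$h\,\Xi(u)=\int h^{-1}\omega'(\Phi/h)\,\frac{\langle u,\nabla p(x)\rangle}{\|u\|^2}\,dx.$$
Let $v=\nabla_u\Phi=x-m(u)$. Then
$$h^{-1}\omega'(\Phi/h)=\frac{\langle v,\nabla_u(\omega(\Phi/h))\rangle}{\|v\|^2+h}+\frac{\omega'(\Phi/h)}{\|v\|^2+h}.$$
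Substitute this identity, multiply by $\vartheta$, and integrate the first term by parts in $u$. Because $\|\nabla m\|\le C$, the divergence in $u$ of $v/(\|v\|^2+h)$ is at most $C/(\|v\|^2+h)$ in absolute value. We obtain
$$h\int\vartheta\,\Xi\,du\le C\int_{\mathcal U}\int_{|\Phi|\le2h}\|\nabla p(x)\|\Big(1+\frac1{\|v\|^2+h}\Big)dx\,du.$$

By (14), the part of the inner integral with $\|v\|\ge r_0/2$ is at most $Ch$. On the remaining part, $\|\nabla p\|\le C$ and $\Phi=\langle u,v\rangle$. That part is therefore at most
$$Ch\int_{v'\in\mathbb R^{k-1},\ \|v'\|\le1}\frac{dv'}{\|v'\|^2+h}\le Ch\log(1/h),$$
where we used $k\ge3$. This proves (12).

**Case 2: $k\ge6$.** Here we use the smoothing property of the Radon transform, as in [18]. The Fourier transform of $f_u$ is $s\mapsto\hat p(su)$. Define
$$F(u)^2=\int_{\mathbb R}|\hat p(su)|^2|s|^{k-1}ds.$$
By polar coordinates and Plancherel's theorem, $\int_{\mathcal U}F^2\le C\|p\|_2^2\le C$. Also
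$$|\Xi(u)|\le C\int s^2|\hat p(su)|\,|\hat\omega(hs)|\,ds.$$
Split this integral at $|s|=\lambda\ge1$. Use $|\hat p|\le1$ on the lower part and Cauchy–Schwarz on the upper part:
$$|\Xi(u)|\le C\lambda^2+CF(u)\lambda^{(6-k)/2}\sqrt{\log(1/h)}+|\Xi_{\rm low}(u)|.$$
To make the split precise, we use the smooth frequency cutoff $\omega(s/\lambda)$. The term $\Xi_{\rm low}$ is $\Xi$ computed with $f_u$ replaced by $f_u*\varphi_\lambda$, where $\hat\varphi_\lambda(s)=\omega(s/\lambda)$. The complementary part is supported on $|s|\ge\lambda$, and its bound above follows from
$$\int_{|s|\ge\lambda}|s|^{5-k}|\hat\omega(hs)|^2ds\le\lambda^{6-k}\int_{|s|\ge1}\frac{|\hat\omega(hs)|^2}{|s|}ds\le C\lambda^{6-k}\log(1/h).$$
For the low part, the bounded density gives a better estimate than $|\hat p|\le1$ does:
$$|\Xi_{\rm low}(u)|\le\|\omega\|_1\|f_u*\varphi_\lambda''\|_\infty\le C\|f_u\|_\infty\|\varphi_\lambda''\|_1\le C\lambda^2.$$
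Choosing $\lambda=(1+F(u))^{2/(k-2)}$ gives
$$\rho_h(u)\le C(1+F(u))^{4/(k-2)}\sqrt{\log(1/h)}.$$
Thus $\rho_h^{(k-2)/3}\le C(1+F)^{4/3}\log^C(1/h)$, and $\int_{\mathcal U}(1+F)^{4/3}\le C$. ∎

### C.4 Proof of Theorem 2

*Step 1: safety.* The function $\chi$ satisfies the standard Gevrey bound $|\chi^{(j)}|\le C^j(j!)^2$, with an absolute constant. So the pieces $\Delta_h$ of $G^\pm$ are $h$-regular, with envelope $\mathbf 1\{|s|\le3h\}$ for $h<1$ and envelope $1$ for $h=1$.

Work on $\mathcal E$. Since $f_u\le C_0$, inequality (4) gives $|\hat S^\pm_{\epsilon,h}-S_h^\pm|\le\Lambda_1\epsilon$ for every available pair. The tail bound gives $|q(u)|\le2L-1$. By Lemma 4, $\underline q_t\le q\le\overline q_t$. With (1), every played action is safe.

Rounds with dose zero have no regret, because all mean rewards are then nonpositive. In the other rounds, optimism and the $1/\tau$-Lipschitz property of $\zeta$ bound the regret $e_t\in[0,2B]$ by
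$$e_t\le\overline r(a_t)\zeta(\underline Q(a_t))-r(a_t)\zeta(\overline Q(a_t))\le C\big(w_t(X_t)+\overline q_t(U_t)-\underline q_t(U_t)\big).\tag{15}$$

*Step 2: the scale needed in a direction.* Fix $\epsilon\in\mathcal D$ with $\epsilon\le\epsilon_0:=c/\Lambda_1^2$, where $c$ is sufficiently small. Let $h(u)$ be the largest power of two $h\le h_0$ with $h^3\rho_{2h}(u)\le\epsilon$. Since $2\le\rho_{2h}\le C/h$, we have $c'\sqrt\epsilon\le h(u)\le\epsilon^{1/3}$ for a constant $c'>0$. In particular,
$$h(u)\ge3\Lambda_1\epsilon/c_0+1/T.$$

Suppose $(\epsilon,h(u))$ is available at $u$. Let $y$ be the first grid point above $q(u)+3\Lambda_1\epsilon/c_0$. Then $S(u,y)\le\delta-3\Lambda_1\epsilon$, so by Lemma 4(2) the point $y$ passes the first test in (7). The symmetric argument applies to the second test. Hence
$$\overline q_t(u)-\underline q_t(u)\lesssim\epsilon.\tag{16}$$

*Step 3: counting cubes.* Call a cube at scale $h$ *needed* if it contains a unit vector $u_1$ with $h\ge h(u_1)$. We claim that the number of needed cubes is
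$$\lesssim h^{-1}\epsilon^{-(k-2)_+/3}.\tag{17}$$
If $k\le2$ or $h\ge c$, this follows by counting all cubes that meet the sphere. So let $k\ge3$ and $h<c$.

Take a needed cube. Maximality of $h(u_1)$ gives $(2h)^3\rho_{4h}(u_1)>\epsilon$. For $u$ in the cube, define
$$\Theta(u)=h^2\int\omega\Big(\frac{y-q(u_1)}{4h}\Big)\nu_u(dy)=12C_0\|\omega\|_1h^3-\frac1{16}\,\mathbb E\,\omega''\Big(\frac{\langle u,\xi\rangle-q(u_1)}{4h}\Big).$$
Then $\Theta(u_1)>\epsilon/2$. Since $q$ is Lipschitz, $0\le\Theta(u)\le Ch^3\rho_{Ch}(u)$ throughout the cube.

The function $s\mapsto\omega''(s/(4h))$ is $h$-regular with envelope $1$. By (8), $\Theta$ is within $C2^{-L}\le\epsilon/100$ of a polynomial of degree $L$ on the cube.

By Markov's inequality for polynomials, each partial derivative of that polynomial is at most $2L^2/r_h$ times its maximum modulus on the cube. Its modulus is therefore at least half the maximum on a subset of volume $(r_h/(4kL^2))^k\gtrsim h^k$. On this subset $\Theta\ge\epsilon/8$. Consequently,
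$$\int_{\text{cube}}\rho_{Ch}^{(k-2)/3}\gtrsim h^k(\epsilon/h^3)^{(k-2)/3}=h^2\epsilon^{(k-2)/3}.$$
The needed cubes are disjoint and lie within distance $h$ of the sphere. By (11) and Proposition 1, the integral of $\rho_{Ch}^{(k-2)/3}$ over this shell is $\lesssim h$. This proves (17).

*Step 4: counting rounds.* By (15) and (16), an informative round has $e_t\lesssim\epsilon$ unless $w_t(X_t)>\epsilon$ or the round is stored, at accuracy $\epsilon$, in a needed cube. By Lemma 1 and (17), the number of exceptions is
$$\lesssim\frac{d^2}{\epsilon^2}+\sum_h\frac h{\epsilon^2}\,h^{-1}\epsilon^{-(k-2)_+/3}\lesssim\frac{d^2}{\epsilon^2}+\epsilon^{-\max(2,(k+4)/3)}.$$
Lemma 5 completes the proof. ∎

## D Lower Bounds

### D.1 Proof of Theorem 3

*Step 1: the alternatives.* Let $\varphi$ be the standard normal density, and put $j=k+3$. Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi^{(j-1)}(0)=-1$. For $h\le1$, set
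$$w(y)=\frac{\psi^{(j)}((y-y_0)/h)}{\varphi(y)},\qquad g(y)=\frac{\psi((y-y_0)/h)}{\varphi(y)}.$$
Then $|w|\le C$ and $|w''|\le C/h^2$. Both $w$ and $g$ have squared $L^2(\varphi)$ norm at most $Ch$.

Write $P_0=N(0,I_k)$. For a unit vector $v$ and $0<\lambda\le c$, define
$$dP_v(x)=\big(1+\lambda w(\langle v,x\rangle)\big)\,dP_0(x),$$
where $c$ is small enough that $\lambda|w|\le1/2$. Since $j\ge3$, the measure $P_v$ is a probability law with mean zero and identity covariance.

The law $P_v$ satisfies Assumption 2.1. Indeed, from $e^s-1-s\ge0$ and $dP_v\le2\,dP_0$,
$$\mathbb E_{P_v}e^{\langle v',\xi\rangle}\le1+2\big(e^{\|v'\|^2/2}-1\big)\le e^{\|v'\|^2}.$$
If $\lambda\le ch^2$, then $(\log(1+\lambda w))''\le2\lambda|w''|\le1$, so $P_v$ also satisfies Assumption 2.3.

Under $P_v$, we have $S(v,y_0)=\delta+\lambda h$, and the density of $\langle v,\xi\rangle$ is at most $1$. Treating $z\ge1/2$ and $z<1/2$ separately gives
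$$V((1,v),z)\ge\delta+\lambda h-2(1+\tau)(1-z).$$
So any distribution $\pi$ that is safe under $P_v$ at context $v$ satisfies
$$\mathbb E_\pi(1-z)\ge\frac{\lambda h}{2(1+\tau)}.\tag{18}$$

*Step 2: the information in one round.* Let $\mathrm{He}_n$ be the orthonormal Hermite polynomials, and let $w_n,g_n$ be the coefficients of $w,g$. Integrating by parts $j$ times gives $w_n=0$ for $n<j$, and
$$w_n=(-h)^j\sqrt{n!/(n-j)!}\;g_{n-j}\qquad(n\ge j).$$
Therefore $\sum w_n^2\le Ch$ and $\sum_{n\ge j}(nh^2)^{-j}w_n^2\le Ch$.

By Mehler's formula, the likelihood ratio of $\langle u,\xi\rangle$ under $P_v$ against $P_0$ is $1+\lambda\sum_nw_n\langle u,v\rangle^n\mathrm{He}_n$. Its $\chi^2$ divergence is thus $\lambda^2\sum_nw_n^2\langle u,v\rangle^{2n}$. For uniform $U$ and $n\ge1$,
$$\mathbb E\langle U,v\rangle^{2n}=\frac{\Gamma(n+\frac12)\Gamma(\frac k2)}{\Gamma(\frac12)\Gamma(n+\frac k2)}\le Cn^{-(k-1)/2}\le Ch^{k-1}\big(1+(nh^2)^{-j}\big).$$
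The Kullback–Leibler divergence of one pair $(U,\langle U,\xi\rangle)$ is consequently at most $C\lambda^2h^k$.

Take $\lambda=c_1T^{-1/2}h^{-k/2}$ with $c_1$ small. By Pinsker's inequality, the laws of $T$ independent pairs under $P_v$ and $P_0$ are within $1/4$ in total variation. The learner's history is a function of these pairs and its own random bits.

*Step 3: change of measure.* Fix $t$ and $v$. Draw $U_1,\dots,U_{t-1}$ uniformly, and let all later loadings equal $v$. Under $P_v$, safety implies that $\pi_t$ satisfies (18) with probability at least $3/4$. Under $P_0$, it therefore does so with probability at least $1/2$.

Up to round $t$, the latter experiment is the instance of Section 7 conditioned on $U_t=v$. Its regret in round $t$ is $\mathbb E_{\pi_t}(1-z)\ge0$. Averaging over $v$ and summing over $t$ gives
$$\mathbb E\mathcal R(T)\ge c\,T\lambda h.$$

It remains to choose $h$.

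- With $h=1$, we have $\lambda=c_1T^{-1/2}$. The alternatives are log-concave, and the bound is $c\sqrt T$.
- With $h=T^{-1/k}$, we have $\lambda=c_1$. The alternatives satisfy Assumption 2.1, and the bound is $cT^{1-1/k}$.
- With $h=T^{-1/(k+4)}$, we have $\lambda=c_1h^2$. The alternatives are log-concave, and the bound is $cT^{(k+1)/(k+4)}$.

The first two choices prove Claim 1. The first and third prove Claim 2. ∎
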